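# Exceptional Families over Polyhedra with Nonempty Interior: A Direct Proof from Brouwer's Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhao proved that a continuous variational inequality over a polyhedron $S$ with nonempty interior has a solution or an exceptional family. We derive this alternative by applying Brouwer's theorem to one explicit map on the product of a ball and a cube. The multipliers are read off from the fixed point, so no Kuhn–Tucker theorem, Farkas lemma, separation argument or degree theory is needed. The family is obtained at every radius greater than $\operatorname{dist}(0,S)$. This restriction is implicit in the original proof, and an example shows that it cannot be removed.

## 1. INTRODUCTION

Equilibrium models of markets and networks often lead to variational inequalities over unbounded polyhedra. On a nonempty compact convex set, continuity of the mapping guarantees a solution, by the theorem of Hartman and Stampacchia [1]. On an unbounded set it does not, and exceptional families describe how solvability can fail.

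For complementarity problems this idea is due to Smith [2] and to Isac, Bulavski and Kalashnikov [3]. Zhao [4] extended it to polyhedra with nonempty interior. His main result [4, Theorem 2.1] says that a continuous problem without a solution has an exceptional family. Later treatments, with several variants of the definition, include those of Zhao, Han and Qi [5], Isac [6], Bianchi, Hadjisavvas and Schaible [7], and Liu [8].

The routes to Zhao's statement that we know have two stages. First a point is found, by the Hartman–Stampacchia theorem on a truncation of the polyhedron, by degree theory, or by a Leray–Schauder alternative. Then a duality theorem, such as the Kuhn–Tucker theorem or Farkas' lemma, supplies multipliers at that point. The proof in [4] uses the Hartman–Stampacchia theorem, a localization lemma, the projection form of a variational inequality, and two applications of the Kuhn–Tucker theorem. It can be trimmed, but the two stages remain.

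In this paper the second stage is eliminated, and the first needs only Brouwer's theorem. We find the point and its multipliers together, and a single inequality completes the proof. The devices involved are classical:

- Treating prices as unknowns of a fixed point problem follows Arrow and Debreu [9].
- Our map is a primal–dual step of the Arrow–Hurwicz–Uzawa type [10], with the radial retraction familiar from Schaefer's theorem [11].
- The extra weight on the mapping is John's [12], and it is shown to be positive by means of a Slater point.

Points and multipliers are also found together by homotopy methods for smooth problems [13] and, for positive fields under one budget equation, in [14]. What we offer is the particular map and the resulting proof, which we have not seen elsewhere.

## 2. EXCEPTIONAL FAMILY

Let $A$ be an $m\times n$ matrix, let $b\in R^m$, and put
$$S=\{x\in R^n: Ax\le b\}.$$
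Given $F:S\to R^n$, the problem $\mathrm{VI}(S,F)$ asks for a point $x\in S$ with
$$(y-x)^TF(x)\ge 0\quad\text{for all } y\in S. \tag{2.1}$$

We keep the standing assumption of [4] that $\operatorname{int}(S)\ne\emptyset$. Its other standing assumption, that $S$ is unbounded, will not be needed. A zero row of $A$ imposes no constraint and can be given the multiplier $0$, so we discard such rows. If no rows remain, empty sums below are $0$ and empty products are $1$.

Write $\|\cdot\|$ for the Euclidean norm, $B_\alpha=\{x\in R^n:\|x\|\le\alpha\}$, and $d=\operatorname{dist}(0,S)$. We begin with two routine observations.

**LEMMA 2.1.** *For each $\alpha>d$ there is a point $p$ with $Ap<b$ in every component and $\|p\|<\alpha$. Moreover, every continuous $F:S\to R^n$ extends continuously to $R^n$.*

PROOF. Take a point of $S$ of norm less than $\alpha$ and move it slightly toward an interior point of $S$. This gives $p$. The continuous function
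$$\gamma(x)=\max\Big\{1,\ \frac{(Ax-Ap)_1}{(b-Ap)_1},\dots,\frac{(Ax-Ap)_m}{(b-Ap)_m}\Big\}$$
equals $1$ on $S$, and $p+(x-p)/\gamma(x)\in S$ for every $x$. Hence $F\big(p+(x-p)/\gamma(x)\big)$ is a continuous extension. ∎

**DEFINITION 2.1** [4]. A family $\{x^\alpha\}_{\alpha>d}\subset S$ is *exceptional* for $\mathrm{VI}(S,F)$ if, for each $\alpha>d$, we have $\|x^\alpha\|=\alpha$ and there are $\mu_\alpha>0$ and $\lambda^\alpha\in R^m_+$ with
$$F(x^\alpha)=-\mu_\alpha x^\alpha-\tfrac12A^T\lambda^\alpha, \tag{2.2}$$
$$\lambda_i^\alpha>0\ \Rightarrow\ (Ax^\alpha)_i=b_i. \tag{2.3}$$

In [4] the index range is printed as $\alpha>0$, which is the same as ours when $0\in S$. In general the proof there requires $\operatorname{int}(S\cap B_\alpha)\neq\emptyset$, and this holds exactly when $\alpha>d$.

The theorem is false for any larger range. Take $S=\{x\in R^2:-x_1\le-1\}$ and $F\equiv(0,-1)^T$, so that $d=1$. There is no solution, since $y=x+(0,1)^T$ violates (2.1). No point of $S$ has norm less than $1$. At $(1,0)^T$, the only point of $S$ of norm $1$, the second component of (2.2) reads $-1=0$.

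The only result that we quote is Brouwer's theorem.

**LEMMA 2.2** [15]. *A continuous map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point.*

**THEOREM 2.1** (Zhao [4]). *Let $S=\{x:Ax\le b\}$ have nonempty interior and let $F:S\to R^n$ be continuous. Then $\mathrm{VI}(S,F)$ has a solution or an exceptional family $\{x^\alpha\}_{\alpha>d}$.*

PROOF. Fix $\alpha>d$. Choose $p$ and extend $F$ as in Lemma 2.1. For $(x,w)\in B_\alpha\times[0,1]^m$ put
$$t=\prod_{i=1}^m(1-w_i),\qquad z=x-tF(x)-A^Tw,$$
and define a continuous map $(x,w)\mapsto(x',w')$ of $B_\alpha\times[0,1]^m$ into itself by
$$x'=\frac{z}{\max\{1,\|z\|/\alpha\}},\qquad w_i'=\min\big\{1,\max\{0,\ w_i+(Ax-b)_i\}\big\}.$$
Let $(x,w)$ be a fixed point, and write the denominator as $1+\nu$ with $\nu\ge0$. The equations $x'=x$ and $w'=w$ give, respectively,
$$tF(x)=-\nu x-A^Tw,\qquad\qquad \nu>0\Rightarrow\|x\|=\alpha, \tag{2.4}$$
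$$w_i>0\Rightarrow (Ax)_i\ge b_i,\qquad\qquad w_i<1\Rightarrow (Ax)_i\le b_i. \tag{2.5}$$
In particular $w^TAx\ge w^Tb$. Together with (2.4) and the Cauchy–Schwarz inequality, this yields, for every $y\in S$,
$$
\begin{aligned}
t\,(y-x)^TF(x)&=w^T(Ax-Ay)+\nu\,x^T(x-y)\\
&\ge w^T(b-Ay)+\nu\alpha(\alpha-\|y\|).
\end{aligned}\tag{2.6}
$$

If some $w_i=1$, then $t=0$, while the last expression in (2.6) is positive at $y=p$. This is impossible, so every $w_i<1$ and $t>0$. By (2.5), $x\in S$, and $(Ax)_i=b_i$ whenever $w_i>0$.

If $\nu=0$, then (2.6) shows that $x$ solves $\mathrm{VI}(S,F)$. Hence, if there is no solution, then $\nu>0$ for every $\alpha>d$. By (2.4),
$$x^\alpha=x,\qquad \mu_\alpha=\nu/t,\qquad \lambda^\alpha=2w/t$$
then satisfy Definition 2.1. ∎

**COROLLARY 2.1** [4]. *Under the hypotheses of Theorem 2.1, a problem with no exceptional family is solvable.*

The one quoted result is itself a special case of Theorem 2.1, so every proof must use or reprove it. Indeed, let $f:B_1\to B_1$ be continuous, and take $S=R^n$ and $F(x)=x-f\big(x/\max\{1,\|x\|\}\big)$. Then $x^TF(x)>0$ for $\|x\|>1$, which rules out (2.2) for $\alpha>1$. So $\mathrm{VI}(S,F)$ has a solution. This solution is a zero of $F$, and hence a fixed point of $f$.

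## 3. NONEXISTENCE OF EXCEPTIONAL FAMILY

This section is not needed for the proof above. It confirms that the range $\alpha>d$ suffices for the existence tests of [4, Propositions 3.2 and 3.4 and Corollary 3.4]. The results and the computation are Zhao's, and we continue to assume that $\operatorname{int}(S)\neq\emptyset$.

**PROPOSITION 3.1.** *If $\{x^\alpha\}_{\alpha>d}$ is an exceptional family and $y\in S$, then $(x^\alpha-y)^TF(x^\alpha)<0$ for all $\alpha>\|y\|$.*

PROOF. Since $\|y\|\ge d$, the point $x^\alpha$ is defined. By (2.2) and (2.3),
$$
\begin{aligned}
(x^\alpha-y)^TF(x^\alpha)&=-\mu_\alpha (x^\alpha)^T(x^\alpha-y)-\tfrac12(\lambda^\alpha)^T(b-Ay)\\
&\le-\mu_\alpha\alpha(\alpha-\|y\|)<0.\qquad ∎
\end{aligned}
$$

**COROLLARY 3.1.** *Let $F$ be continuous, and suppose that for some $y\in S$ the set $\{x\in S:(x-y)^TF(x)<0\}$ is bounded. Then $\mathrm{VI}(S,F)$ has no exceptional family and is solvable.*

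PROOF. By Proposition 3.1, an exceptional family would place points of arbitrarily large norm in this set. Now apply Corollary 2.1. ∎

The set in Corollary 3.1 is bounded if $F$ is coercive at $y$, meaning that
$$\frac{(F(x)-F(y))^T(x-y)}{\|x-y\|}\to+\infty\quad\text{as }\|x\|\to\infty,\ x\in S.$$
It is empty if $y$ is a solution and $F$ is pseudo-monotone, meaning that $(u-v)^TF(v)\ge0$ implies $(u-v)^TF(u)\ge0$ for all $u,v\in S$. For continuous pseudo-monotone mappings, therefore, exactly one of the alternatives in Theorem 2.1 holds.

## 4. CONCLUSION

For a polyhedron with nonempty interior, Zhao's alternative follows from Brouwer's theorem and inequality (2.6). The argument gives the exact norm, the positive scalar $\mu_\alpha$ and the complementary multipliers at every radius $\alpha>\operatorname{dist}(0,S)$. It uses no optimality theorem for convex programs and no nearest-point projection onto the polyhedron, because the fixed point equations, once $t>0$ is known, are already the required multiplier conditions.
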